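\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP/poly}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Complexity Threshold for Problem-Driven Scenario Approximation in Robust Selection and Spanning Tree Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A robust optimization problem with a long list of cost scenarios is often solved by first replacing this list with a shorter one. Problem-driven methods use the set of feasible solutions in this step. For a given instance, one artificial scenario can then preserve an optimal solution, and we ask how much of this potential can be realized in polynomial time. For min-max selection, representatives selection and spanning tree problems with $n$ items and $N$ non-negative scenarios, the answer is a sharp threshold. Known rounding techniques give a single scenario with approximation guarantee $(1+o(1))\ln N/\ln\ln N$. We prove that, unless $\collapse$, no polynomial-time algorithm achieves the guarantee $(1-\epsilon)\ln N/\ln\ln N$ with $N^{1-\epsilon}n^{O(1)}$ scenarios, for any fixed $\epsilon>0$. This lower bound allows randomization, artificial scenarios of arbitrary sign and precision, and repeated calls to an exact solver. It also holds for shortest path, assignment and minimum cut problems, and for any other type of reduced model whose encoding length obeys the same bound.
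\end{abstract}

\noindent\textsf{\textbf{Keywords:}} Robust optimization; scenario reduction; approximation algorithms; lossy kernelization

\section{Introduction}
\label{sec:introduction}

We consider combinatorial decisions whose costs are not known in advance. The available information is a list of $N$ cost vectors, called scenarios, and the aim is to find a solution whose largest cost over this list is as small as possible. If the scenarios are past observations, then $N$ grows with the amount of data and may be far larger than the number $n$ of items to choose from.

Such min-max problems become harder as $N$ grows, see the surveys \cite{ABV09,KZ16}. The selection problem has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ \cite{KKZ13}. The representatives selection, shortest path, assignment and minimum cut problems cannot be approximated within $O(\log^{1-\epsilon}N)$ unless NP has quasi-polynomial algorithms \cite{KKZ15,KZ09}. On the positive side, rounding a linear relaxation gives the ratio $O(\log N/\log\log N)$ for selection, representatives selection and spanning trees \cite{Doe13,KKZ15,CVZ10}.

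Scenario approximation is meant to offer more than such algorithms can. We construct a smaller set of $K$ scenarios and pass it to an exact solver. The solver need not run in polynomial time, so the hardness results above do not limit the quality of the outcome. For example, they leave room for an efficient procedure that always produces $K=n^2$ scenarios and loses only a factor of two.

The known general guarantees are much weaker. Replacing groups of scenarios by their averages gives the guarantee $\lceil N/K\rceil$ \cite{CG18,GK23}. Optimization models that find better scenarios for the data at hand were introduced in \cite{GH19,GK23}, and the same principle is used to construct budgeted uncertainty sets in \cite{FGZ26}. Other approaches generate scenarios iteratively \cite{ZZ13} or learn which ones are relevant \cite{GK22,LZB26}.

The starting point of this paper is the work of Fairbrother, Goerigk and Khosravi \cite{FGK24}, who make scenario approximation problem-driven by using the set of feasible solutions. They observe that a single artificial scenario can already preserve the optimal solution of a given instance. As their construction requires this solution to be known, they turn to stronger conditions that preserve the objective value of every feasible solution. This leaves open how small a scenario set can be made \emph{without solving the problem}, if only the quality of the resulting solution matters.

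We answer this question for selection, representatives selection and spanning tree problems, under the assumption that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. This assumption holds unless the polynomial hierarchy collapses \cite{Yap83}. The number of scenarios that polynomial-time methods need in the worst case jumps at the guarantee $\ln N/\ln\ln N$. Slightly above this value, one scenario is enough. Slightly below it, not even $N^{1-\epsilon}n^{O(1)}$ scenarios are enough. Thus, an exact solver for problems with $N^{0.99}$ scenarios does not even improve the leading constant of the guarantee obtained by rounding. Below the threshold, plain averaging has the best possible exponent of $N$. The lower bound is the new part of this result. It extends to shortest path, assignment and minimum cut problems, to iterative methods, and to other types of uncertainty sets with a short encoding.

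In the terminology of parameterized complexity, we prove a lower bound for approximate kernels. For exact preprocessing, such bounds are obtained by combining many hard instances into one \cite{BDFH09,FS11}. Tight exponents for satisfiability and vertex cover were found in \cite{DvM14}, and packing integer programs were studied in \cite{Kra13}. Lokshtanov et al.\ \cite{LPRS17} introduced compositions that preserve an approximation gap, and recently some bounds of this kind have been derived from $\mathrm{NP}\ne\mathrm{coNP}$ \cite{Ker26}. Our main technical contribution is a composition for min-max problems that is nearly optimal in two respects at once: it hides $N^{1-\epsilon}$ instances in $N$ scenarios, and its gap matches the best approximation ratio up to a factor $1-\epsilon$. To our knowledge, no bound of this type was known for these problems, even for constant guarantees.

We proceed as follows. Section~\ref{sec:setting} states the results and proves the upper bound. We construct the hard uncertainty sets in Section~\ref{sec:sets} and derive the lower bound in Section~\ref{sec:hardness}. Open questions are collected in Section~\ref{sec:conclusions}.

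\section{Scenario Approximation for a Given Instance}
\label{sec:setting}

\subsection{Setting}

An instance consists of a feasible set $\X\subseteq\{0,1\}^n$ and an explicitly listed uncertainty set $\cU=\{\pmb{c}^1,\ldots,\pmb{c}^N\}\subseteq\mathbb{Q}^n_+$. The robust problem is
\begin{equation}
\OPT=\min_{\pmb{x}\in\X}F_{\cU}(\pmb{x}),\quad\text{where } F_{\cU}(\pmb{x})=\max_{\pmb{c}\in\cU}\pmb{c}^\top\pmb{x}. \tag{RO}\label{eq:ro}
\end{equation}
We write $[n]=\{1,\ldots,n\}$ and identify binary vectors with sets of items. In the \emph{selection problem}, $\X$ consists of all sets of $p$ items. In the \emph{representatives selection problem}, the items are partitioned into groups, and $\X$ consists of the \emph{transversals}, that is, the sets with exactly one item from each group. Like spanning trees, both are sets of matroid bases. For $N\ge16$, we define the increasing function
\[ \tau(N)=\frac{\ln N}{\ln\ln N}. \]

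\subsection{Problem Definitions and Main Result}

We use the notion of an approximate set from \cite{FGK24}.

\begin{definition}
A non-empty finite set $\cU'\subseteq\mathbb{Q}^n$ is \emph{$\beta$-approximate} for $(\X,\cU)$ if every minimizer $\pmb{x}'$ of $F_{\cU'}$ over $\X$ satisfies $F_{\cU}(\pmb{x}')\le\beta\cdot\OPT$.
\end{definition}

The set $\cU'$ may depend on $\X$ and need not lie in the convex hull of $\cU$. No certificate of the guarantee is required. A lower bound for this definition therefore applies to every stronger notion of reduction as well.

\begin{theorem}\label{th:main}
Fix $\epsilon\in(0,1)$ and $a\ge0$. Consider the selection, representatives selection or spanning tree problem, restricted to instances in which $N$ exceeds a sufficiently large constant.
\begin{itemize}
\item[(i)] A $(1+\epsilon)\tau(N)$-approximate set with one scenario can be computed in deterministic polynomial time.
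\item[(ii)] Unless $\collapse$, no randomized polynomial-time algorithm computes, with probability at least $1/2$ on every instance, a $(1-\epsilon)\tau(N)$-approximate set with at most $N^{1-\epsilon}n^a$ scenarios.
\end{itemize}
Statement (ii) also holds for the shortest path problem in layered graphs, the assignment problem, and the minimum cut problem with two terminals.
\end{theorem}

We prove (ii) for a larger class of algorithms, which may solve several reduced problems and react to their solutions.

\begin{definition}\label{def:method}
A \emph{reduction method} is a randomized polynomial-time algorithm that receives $(\X,\cU)$, returns a solution in $\X$, and may make two types of calls, which are answered in unit time.
\begin{itemize}
\item In a \emph{solver call}, it passes a non-empty finite set $\cU'\subseteq\mathbb{Q}^n$ and receives the lexicographically first minimizer of $F_{\cU'}$ over $\X$.
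\item In an \emph{oracle call}, it passes a non-empty bit string and receives one bit. This bit is an arbitrary fixed function of $\X$ and of all bit strings passed so far.
\end{itemize}
The \emph{load} of a run is the total number of scenarios in its solver calls plus the total number of bits in its oracle calls. The method has \emph{guarantee} $\beta$ if, on every instance, its output $\pmb{x}$ satisfies $F_{\cU}(\pmb{x})\le\beta\cdot\OPT$ with probability at least $1/2$.
\end{definition}

Oracle calls model a solver of unlimited power for any other type of reduced problem. In a solver call, each scenario counts as one unit, however long its entries are.

\begin{theorem}\label{th:methods}
Fix $\epsilon\in(0,1)$, $a\ge0$, and any of the six problems in Theorem~\ref{th:main}. Unless $\collapse$, no reduction method has guarantee $(1-\epsilon)\tau(N)$ and load at most $N^{1-\epsilon}n^a$ for all sufficiently large $N$. This holds even if all entries of the given scenarios belong to $\{0,1,\ldots,n\}$.
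\end{theorem}

Theorem~\ref{th:main}(ii) is the case of one solver call, which we skip if the computed set is too large.

\subsection{Finding a Single Scenario}

The upper bound follows from swap rounding \cite{CVZ10} with a concave pessimistic estimator as in \cite{HO14}. We include the argument because the leading constant matters here.

\begin{proposition}\label{prop:upper}
Let $\X$ be the set of bases of a matroid with a polynomial-time independence test, let $N\ge16$, and let $b=\lceil\tau(N)\rceil$. In polynomial time, we can find $\pmb{x}\in\X$ with
\[ F_{\cU}(\pmb{x})\le\frac{\ln N+b}{\ln b}\cdot\OPT=(1+o(1))\,\tau(N)\cdot\OPT. \]
\end{proposition}
\begin{proof}
Let $\bar c_i=\max_{\pmb{c}\in\cU}c_i$. For each $v\in\{0,\bar c_1,\ldots,\bar c_n\}$, consider the linear program
\[ \min\big\{\ell:\ \ell\ge v,\ \ \pmb{z}\in\textup{conv}(\X),\ \ z_i=0\text{ if }\bar c_i>v,\ \ \pmb{c}^\top\pmb{z}\le\ell\ \ \forall\pmb{c}\in\cU\big\}. \]
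Let $(\ell,\pmb{z})$ be the best solution among these programs. By choosing $v$ as the largest $\bar c_i$ in an optimal solution of \eqref{eq:ro}, we see that $\ell\le\OPT$. We can solve the programs and write $\pmb{z}$ as a convex combination of at most $n+1$ bases in polynomial time, see \cite{Sch03}. If $\ell=0$, each of these bases is optimal. Otherwise, we scale the costs so that $\ell=1$ and define
\[ \Phi(\pmb{z})=\sum_{\pmb{c}\in\cU}\prod_{i\in[n]}\big(1+(b-1)c_iz_i\big). \]
Initially, $\Phi(\pmb{z})\le N\exp(b)$. On $[0,1]^n$, the function $\Phi$ is concave along every direction $\pmb{e}_i-\pmb{e}_k$.

Take two different bases $\pmb{x}^1,\pmb{x}^2$ of the convex combination. By the symmetric exchange property, there are $i\in\pmb{x}^1\setminus\pmb{x}^2$ and $k\in\pmb{x}^2\setminus\pmb{x}^1$ such that $\pmb{x}^1-\pmb{e}_i+\pmb{e}_k$ and $\pmb{x}^2+\pmb{e}_i-\pmb{e}_k$ are bases. These two exchanges move $\pmb{z}$ in opposite directions along $\pmb{e}_i-\pmb{e}_k$, so one of them does not increase $\Phi$. We perform it, repeat until $\pmb{x}^1=\pmb{x}^2$, and merge the two bases. After $O(n^2)$ exchanges, a single basis $\pmb{x}$ remains.

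All items of $\pmb{x}$ have costs in $[0,1]$, and $b^{c_i}\le1+(b-1)c_i$ on this interval. Hence $b^{\pmb{c}^\top\pmb{x}}\le\Phi(\pmb{x})\le N\exp(b)$ for all $\pmb{c}\in\cU$, which is the claim.
\end{proof}

All bases have the same cardinality, so $\pmb{x}$ is the only minimizer for the scenario $\pmb{1}-\pmb{x}$. This proves Theorem~\ref{th:main}(i).

\subsection{Example Problems}
\label{sec:examples}

The lower bound uses only the following property of the six problems.

\begin{lemma}\label{lem:embed}
Let $n=pw$ items be partitioned into $p\ge2$ groups of size $w\ge2$. For each problem in Theorem~\ref{th:main}, we can construct in polynomial time a feasible set $\X\subseteq\{0,1\}^{\bar n}$ with $\bar n\le n^2$ and a partial map $\phi$ from $[\bar n]$ onto the items such that
\begin{itemize}
\item[(i)] the image of every feasible solution contains at least $p$ items, and
\item[(ii)] every transversal is the image of a feasible solution on which $\phi$ is injective.
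\end{itemize}
\end{lemma}
\begin{proof}
For the two selection problems, $\phi$ is the identity. The other cases are as follows.
\begin{itemize}
\item Spanning tree: Take nodes $0,\ldots,p$. For each item of group $k$, join $k-1$ and $k$ by a new path with two edges, and map the first edge to the item. Every spanning tree uses an item of each group. A transversal together with all unmapped edges is a spanning tree.
\item Shortest path: Take the complete layered graph whose layers are the groups, with a start and an end node. Map each arc that enters an item to this item.
\item Assignment: Take the complete bipartite graph between $[n]$ and the items. Map each edge that is incident to $[p]$ to its item.
\item Minimum cut: Join the terminals by $p$ internally disjoint paths, where the edges of the $k$th path are the items of group $k$.\qedhere
\end{itemize}
\end{proof}

\section{Hard Uncertainty Sets}
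\label{sec:sets}

\subsection{Definitions and Properties}

We start from the label cover problem in the following form.

\begin{definition}
A \emph{constraint graph of order $s$} is a loopless multigraph with vertex set $[2s]$, edge set $[s^3]$, and maximum degree at most $2s^2$. Each edge $e$ has an ordered pair of endpoints and a relation $R_e\subseteq[s]^2$. A labeling of the vertices by elements of $[s]$ \emph{satisfies} $e$ if the labels of its endpoints form a pair in $R_e$. The \emph{value} of the graph is the largest fraction of edges that a labeling satisfies.
\end{definition}

Building on \cite{MR10}, Dinur and Steurer \cite[Corollary~1.4]{DS14} proved the following for every constant $\gamma>0$. Given a label cover instance of size $s$ with at most $s$ labels, it is NP-hard to decide whether its value is $1$ or at most $(\log s)^{-\gamma}$. Such an instance is a bipartite graph with a relation on each edge, possibly with edge weights. A standard transformation brings it into our form.

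\begin{lemma}\label{lem:lc}
For every constant $\gamma>0$, it is NP-hard to distinguish constraint graphs of order $s$ with value $1$ from those with value at most $(\ln s)^{-\gamma}$.
\end{lemma}
\begin{proof}
We use the cited result with exponent $\gamma+1$ and may assume that $s$ is large. There are at most $s$ edges, with weights $w_e$ that sum to one. We replace each edge $e$ by $\lfloor2sw_e\rfloor$ unweighted copies and keep exactly $s$ of all copies. This at most doubles the value.

Next, we replace each vertex $v$ by $\deg(v)$ copies, which gives $2s$ vertices. For each edge $vv'$, we join each copy of $v$ to each copy of $v'$ by $\lfloor2s^2/(\deg(v)\deg(v'))\rfloor$ parallel edges with the same relation. Each old edge yields between $s^2$ and $2s^2$ new edges, and all degrees are at most $2s^2$. We keep exactly $s^3$ new edges. If a labeling satisfies $k$ of them, then giving each old vertex the label of a random copy satisfies at least $k/(2s^2)$ old edges in expectation. So the value again at most doubles. Both steps preserve the value $1$.
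\end{proof}

The next result combines many constraint graphs into one uncertainty set. The exponent in the number of items is fixed, while the exponents in the number of graphs and in the number of scenarios grow together.

\begin{theorem}\label{th:composition}
Fix $\epsilon\in(0,1)$ and an integer $m\ge28/\epsilon$. For sufficiently large $s$, let $t=s^{m-3}$ and $\eta=(\ln s)^{-40m^2}$. There are $n\le s^{13}$ items, partitioned into $p$ groups of equal size, and positive integers $B$ and $W\le n$ with the following property. A Boolean circuit of size polynomial in $s$ maps any constraint graphs $G_1,\ldots,G_t$ of order $s$ to a set $\cU\subseteq\{0,1,W\}^n$ of $N$ scenarios such that
\begin{itemize}
\item[(i)] $s\le N\le s^{m+1}$ and $B>(1-\epsilon)\tau(N)$,
\item[(ii)] if some $G_j$ has value $1$, then $F_{\cU}(\pmb{x})\le W$ for some transversal $\pmb{x}$, and
\item[(iii)] if all $G_j$ have value at most $\eta$, then $F_{\cU}(\pmb{x})\ge BW$ for every set $\pmb{x}$ of at least $p$ items.
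\end{itemize}
\end{theorem}

We first describe the idea. A solution is supposed to choose a word that names one of the graphs, together with a labeling of this graph. There are far more graphs than items, so each item can show only a small part of the word. A first family of scenarios, which does not depend on the graphs, forces the chosen parts to come from short lists (Section~\ref{sec:lists}). It follows that a noticeable fraction of them are close to a single word (Section~\ref{sec:agreement}). One further scenario per word then suffices to check the labeling.

\subsection{Scenarios That Enforce Short Lists}
\label{sec:lists}

A \emph{block} is a family of pairwise disjoint sets of items, called \emph{cells}, together with a color for each item in these cells. A set of items is \emph{consistent} with the block if it has at most one item in each cell and all its items in the block have the same color. The following lemma enforces a weak form of consistency by hashing colors to cells. A related use of hashing appears in hardness proofs for congestion minimization \cite{CGKT07}.

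\begin{lemma}\label{lem:lists}
Let $B\ge2$ and $r\ge1$ be integers, and consider a block with $P$ cells among $n$ items. There are at most $P+n(4Br)^B$ scenarios in $\{0,1\}^n$ with the following properties.
\begin{itemize}
\item[(i)] Every consistent set costs at most $1$ in each scenario.
\item[(ii)] If a set $\pmb{x}$ costs less than $B$ in each scenario, then it has fewer than $B$ items in each cell. Moreover, there is a list of fewer than $B$ colors such that at most $P/r$ items of $\pmb{x}$ in the block have a color outside the list.
\end{itemize}
\end{lemma}
\begin{proof}
We include the indicator vector of each cell. These scenarios satisfy (i) and give the first part of (ii). Each further scenario is drawn as follows. Choose cells $C_1,\ldots,C_B$ and a map $\psi$ from the colors to $[B]$, all independently and uniformly at random. An item of color $\chi$ costs $1$ if it lies in $C_{\psi(\chi)}$, and all other items cost $0$. A consistent set pays only within one cell, so (i) holds.

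Now fix a set $\pmb{x}$ that has fewer than $B$ items in each cell, but has no list as in (ii). We claim that it costs at least $B$ in a random scenario with probability at least $(4Br)^{-B}$.

Let $\Lambda$ be any list of fewer than $B$ colors, and let $f_k$ be the fraction of cells that contain at least $k$ items of $\pmb{x}$ with colors outside $\Lambda$. By assumption, $f_1+\ldots+f_{B-1}>1/r$. Hence, there is some $k=k(\Lambda)\in[B-1]$ with $f_k\ge2^{-k}/r$.

We reveal $C_1,C_2,\ldots$ in order and try to mark $B$ items of $\pmb{x}$. In step $b$, let $\Lambda$ be the set of colors of the items marked so far. If $C_b$ contains at least $k(\Lambda)$ items of $\pmb{x}$ with colors outside $\Lambda$, we mark $k(\Lambda)$ of them, or only as many as are needed to reach $B$. Otherwise, the process fails. If $j\ge1$ marks are missing, the process succeeds with probability at least $(2r)^{-j}2^{-B}$. Indeed, for $k=k(\Lambda)\ge j$ the probability is at least $2^{-B}/r$, and for $k<j$ it is by induction at least
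\[ \frac{2^{-k}}{r}\,(2r)^{-(j-k)}\,2^{-B}\ge(2r)^{-j}\,2^{-B}. \]
So we mark $B$ items with probability at least $(4r)^{-B}$. Items marked in different steps have different colors. With probability at least $B^{-B}$, the map $\psi$ sends the color of each marked item to the step in which it was marked. In this case $\pmb{x}$ costs at least $B$, which proves the claim.

Finally, draw $n(4Br)^B$ scenarios independently. The probability that $\pmb{x}$ costs less than $B$ in all of them is at most $\exp(-n)$. There are at most $2^n$ sets $\pmb{x}$, so some outcome satisfies (ii).
\end{proof}

In our application $r=B^{o(1)}$, so that $(4Br)^B=B^{(1+o(1))B}$. This is the source of the sharp constant in Theorem~\ref{th:main}.

\subsection{From Short Lists to a Single Word}
\label{sec:agreement}

Let $m\ge2$, $r$ and $q$ be positive integers. A \emph{word} is a matrix $g\in[q]^{r\times m}$, and the distance of two words is the number of entries in which they differ. A \emph{probe} $\pmb{u}\in[m]^r$ reads one entry in each row and returns
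\[ g[\pmb{u}]=(g_{1,u_1},\ldots,g_{r,u_r})\in[q]^r. \]
A pair $(\pmb{u},\pmb{\sigma})\in[m]^r\times[q]^r$ is \emph{close} to $g$ if $\pmb{\sigma}$ and $g[\pmb{u}]$ differ in at most $r/(2m)$ coordinates.

Suppose that $g$ and $g'$ have distance at least $r$, and that $\pmb{u}$ is uniformly distributed. The number of coordinates in which $g[\pmb{u}]$ and $g'[\pmb{u}]$ differ is a sum of independent binary variables, and this sum has mean at least $r/m$. The Chernoff bound gives
\begin{equation}\label{eq:far}
\Pr\big[(\pmb{u},g'[\pmb{u}])\text{ is close to }g\big]\le\exp\big(-r/(8m)\big).
\end{equation}

The next lemma is a variant of direct product testing in the low-agreement regime \cite{DG08,IKW12}. Our hypothesis allows a short proof by conditioning on a few coordinates, an idea familiar from correlation rounding \cite{RT12}. We write $H$ for the Shannon entropy with natural logarithms.

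\begin{lemma}\label{lem:agreement}
Let $h>0$ and $r\ge16mh$. Let $(\pmb{u},\pmb{\sigma})$ be a random pair in $[m]^r\times[q]^r$ with
\[ H(\pmb{u})\ge r\ln m-h\qquad\text{and}\qquad H(\pmb{\sigma}_J\mid\pmb{u}_J)\le h\quad\forall J\subseteq[r]. \]
Then there is a word $g$ to which the pair is close with probability at least $\frac14\exp(-36m^2h)$.
\end{lemma}
\begin{proof}
Let $Z_l=(u_l,\sigma_l)$ and $\delta=1/(8m)$. Choose $J\subseteq[r]$ to maximize $H(Z_J)-|J|(\ln m+\delta)$. The empty set shows that the maximum is non-negative, and by assumption $H(Z_J)\le|J|\ln m+h$. Hence $|J|\le8mh$, and therefore
\begin{equation}\label{eq:seed}
H(Z_J)\le9m^2h.
\end{equation}
By the choice of $J$, we have $H(Z_l\mid Z_J)\le\ln m+\delta$ for all $l\notin J$. On the other hand,
\[ \sum_{l\notin J}H(u_l\mid Z_J)\ge H(\pmb{u}\mid Z_J)\ge H(\pmb{u})-H(Z_J)\ge(r-|J|)\ln m-2h. \]
The chain rule gives $H(\sigma_l\mid u_l,Z_J)=H(Z_l\mid Z_J)-H(u_l\mid Z_J)$, and this term is zero for $l\in J$. We conclude that
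\begin{equation}\label{eq:predict}
\sum_{l\in[r]}H(\sigma_l\mid u_l,Z_J)\le\delta r+2h\le\frac{r}{4m}.
\end{equation}

For each value $z$ of $Z_J$, define a word $g^z$ by letting $g^z_{l,k}$ be a most likely value of $\sigma_l$ given $Z_J=z$ and $u_l=k$. If this event has probability zero, the entry is arbitrary. A distribution whose largest probability is $\pi$ has entropy at least $-\ln\pi\ge1-\pi$. By \eqref{eq:predict}, the expected number of coordinates in which $\pmb{\sigma}$ and $g^{Z_J}[\pmb{u}]$ differ is thus at most $r/(4m)$. By Markov's inequality, $(\pmb{u},\pmb{\sigma})$ is close to $g^{Z_J}$ with probability at least $1/2$.

Call $z$ likely if $\Pr[Z_J=z]\ge\exp(-36m^2h)$. By \eqref{eq:seed} and Markov's inequality, $Z_J$ takes a likely value with probability at least $3/4$. So with probability at least $1/4$, the value of $Z_J$ is likely and the pair is close to $g^{Z_J}$. There are at most $\exp(36m^2h)$ likely values, and one of them gives the required word.
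\end{proof}

\subsection{Construction}

We now construct the instance of Theorem~\ref{th:composition}. All asymptotic statements are for fixed $\epsilon$ and $m$ and for $s\to\infty$. We set
\begin{align*}
r&=\lceil320m^3\ln\ln s\rceil, & q&=\lceil s^{1/r}\rceil, & M&=q^{rm},\\
p&=s^3m^r, & B&=\lceil(1-\epsilon/2)\tau(M)\rceil, & W&=\lceil\eta p\rceil.
\end{align*}
Any constant raised to the power $r$ is $s^{o(1)}$. In particular, $q^r=s^{1+o(1)}$, and the number of words is $M=s^{m+o(1)}$. For large $s$, we have
\begin{equation}\label{eq:parameters}
2m^2B\le\ln s,\qquad\exp\big(-r/(8m)\big)\le\eta,\qquad W\le2\eta p\le p.
\end{equation}

\paragraph{Names of the graphs.}
At most $2^{rm}q^{2r}=s^{2+o(1)}$ words lie within distance $2r$ of any word. We can therefore greedily choose $t=s^{m-3}$ words $g^1,\ldots,g^t$ with pairwise distances greater than $2r$. For each word $g$, let $j(g)\in[t]$ be the index of a nearest one. By the triangle inequality,
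\begin{equation}\label{eq:code}
j\ne j(g)\quad\Longrightarrow\quad g\text{ and }g^j\text{ have distance greater than }r.
\end{equation}

\paragraph{Items.}
A \emph{record} is a pair of triples $\rho=((v,k,\alpha),(v',k',\alpha'))$ from $[2s]\times[2s^2]\times[s]$ with $v\ne v'$. An item is a tuple $(e,\pmb{u},\pmb{\sigma},\rho)$ of an edge index $e\in[s^3]$, a probe $\pmb{u}\in[m]^r$, a string $\pmb{\sigma}\in[q]^r$, and a record. The items with the same pair $(e,\pmb{u})$ form a group. There are $p$ groups of equal size and $n\le16s^8q^rp=s^{12+o(1)}$ items.

An item is \emph{close} to a word if its pair $(\pmb{u},\pmb{\sigma})$ is. It is \emph{legal} for a constraint graph if its record describes edge $e$ correctly and satisfies it. More precisely, $e$ must have endpoints $(v,v')$, it must be the $k$th edge at $v$ and the $k'$th edge at $v'$ in the order of edge indices, and $(\alpha,\alpha')\in R_e$ must hold.

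\paragraph{Blocks.}
We use two types of blocks, neither of which depends on $G_1,\ldots,G_t$.
\begin{itemize}
\item For each $v\in[2s]$, the \emph{vertex block} has one cell for each $k\in[2s^2]$ and $\pmb{u}\in[m]^r$. This cell contains the items with probe $\pmb{u}$ whose record includes a triple $(v,k,\alpha)$ for some $\alpha$. The color of such an item is $\alpha$. Together, the vertex blocks have $4p$ cells.
\item For each $J\subseteq[r]$ and $\pmb{u}'\in[m]^J$, the \emph{probe block} $(J,\pmb{u}')$ has as its cells the groups $(e,\pmb{u})$ with $\pmb{u}_J=\pmb{u}'$. The color of an item is $\pmb{\sigma}_J$. For fixed $J$, each item belongs to exactly one of these blocks, and together they have $p$ cells.
\end{itemize}

\paragraph{Scenarios.}
The set $\cU$ has two parts.
\begin{itemize}
\item For each block, it contains the scenarios of Lemma~\ref{lem:lists} for $B$ and $r$, multiplied by $W$.
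\item For each word $g$, it contains a scenario $\pmb{c}^g$. An item costs $1$ in $\pmb{c}^g$ if it is close to $g$ and not legal for $G_{j(g)}$. Otherwise, it costs $0$.
\end{itemize}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{th:composition}]
\emph{Property (i).} There are $2s+(m+1)^r=s^{1+o(1)}$ blocks, each with at most $n$ cells. As $\ln(4Br)\le(1+o(1))\ln\ln M$, we have $(4Br)^B\le M^{1-\epsilon/2+o(1)}$. The number of block scenarios is thus at most $s^{13+o(1)}M^{1-\epsilon/2}$. This is at most $M$ because $\epsilon m/2\ge14$. Hence $N\le2M\le s^{m+1}$. The $p$ groups give distinct cell scenarios, so $N\ge p\ge s$. Finally,
\[ B>(1-\epsilon)\tau(2M)\ge(1-\epsilon)\tau(N) \]
for large $s$. The block scenarios and the table of indices $j(g)$ have polynomial size and depend only on $s$. We build them into the circuit, which then only needs to check legality to compute the scenarios $\pmb{c}^g$.

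\medskip
\emph{Property (ii).} Fix a labeling that satisfies all edges of $G_j$, and let $\rho_e$ be the record that describes edge $e$ of $G_j$ with these labels. From each group $(e,\pmb{u})$, we choose the item $(e,\pmb{u},g^j[\pmb{u}],\rho_e)$.

In a probe block $(J,\pmb{u}')$, we choose one item per cell, and each has color $(g^j_{l,u'_l})_{l\in J}$. In the block of a vertex $v$, the cell $(k,\pmb{u})$ contains at most one chosen item, because at most one edge is the $k$th edge at $v$. The color of this item is the label of $v$. So the transversal is consistent with every block and costs at most $W$ in every block scenario.

Now consider a word $g$. If $j(g)=j$, all chosen items are legal for $G_{j(g)}$, and the cost in $\pmb{c}^g$ is zero. Otherwise, \eqref{eq:code}, \eqref{eq:far} and \eqref{eq:parameters} show that at most $\eta p\le W$ chosen items are close to $g$.

\medskip
\emph{Property (iii).} Let $\pmb{x}$ be a set of at least $p$ items with $F_{\cU}(\pmb{x})<BW$. We show that some $G_j$ has value greater than $\eta$.

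By Lemma~\ref{lem:lists}, $\pmb{x}$ has fewer than $B$ items in each group, and each block has a list of fewer than $B$ colors. We call an item of $\pmb{x}$ \emph{stray} in a block if it belongs to the block and its color is not on the list. At most $4p/r$ items are stray in a vertex block. For each fixed $J$, at most $p/r$ items are stray in a probe block with index set $J$. We remove all items that are stray in a vertex block or in a probe block with $J=[r]$. As $r\ge10$, the remaining set $\pmb{y}$ has at least $p/2$ items.

Let $(\pmb{u},\pmb{\sigma})$ be the probe and the string of a uniformly random item of $\pmb{y}$. We verify the assumptions of Lemma~\ref{lem:agreement} for $h=\ln\ln s$. Each probe occurs in fewer than $Bs^3$ items, so it has probability at most $2B/m^r$. By \eqref{eq:parameters},
\[ H(\pmb{u})\ge r\ln m-\ln(2B)\ge r\ln m-h. \]
Next, fix $J\subseteq[r]$, and let $Y\in\{0,1\}$ indicate whether the item is stray in the block $(J,\pmb{u}_J)$. Then $\Pr[Y=1]\le2/r$. Given $\pmb{u}_J$ and $Y=0$, the string $\pmb{\sigma}_J$ takes fewer than $B$ values. In any case it takes at most $Bm^r$ values, because fewer than $B$ strings occur with each probe in $\pmb{y}$. Therefore,
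\begin{align*}
H(\pmb{\sigma}_J\mid\pmb{u}_J)&\le H(Y)+H(\pmb{\sigma}_J\mid\pmb{u}_J,Y)\\
&\le\ln2+\ln B+\Pr[Y=1]\,r\ln m\ \le\ \ln(2m^2B)\ \le\ h.
\end{align*}
We also have $r\ge16mh$. Lemma~\ref{lem:agreement} thus gives a word $g$ to which at least
\[ \frac p8(\ln s)^{-36m^2}=\frac18(\ln s)^{4m^2}\eta p \]
items of $\pmb{y}$ are close. Scenario $\pmb{c}^g$ shows that fewer than $BW\le2B\eta p$ of them are not legal for $G_{j(g)}$. As $B\le\ln s$, more than $B^3\eta p$ items of $\pmb{y}$ are legal for $G_{j(g)}$ when $s$ is large.

Each edge index occurs in fewer than $Bm^r$ items, so these legal items involve more than $B^2\eta s^3$ different edges. No item of $\pmb{y}$ is stray in a vertex block. Each of these edges is therefore satisfied by a pair of labels from the lists of its two endpoints. Give every vertex an independent, uniformly random label from its list, or any label if the list is empty. Each of these edges is satisfied with probability at least $B^{-2}$. Hence, some labeling satisfies more than $\eta s^3$ edges of $G_{j(g)}$.
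\end{proof}

\section{Hardness of Scenario Approximation}
\label{sec:hardness}

\subsection{Short Transcripts}

We will argue that a method with small load cannot pass on information about all $t$ graphs. One obstacle is that a few scenarios with very long entries can encode the whole input. Rounding the entries is not an option, as this may change the minimizers. We instead use the following result, which was applied to kernelization in \cite{EKMR17}.

\begin{theorem}[\cite{FT87}]\label{th:ft}
Given $\pmb{w}\in\mathbb{Q}^d$ and a positive integer $L$, a deterministic polynomial-time algorithm computes $\tilde{\pmb{w}}\in\mathbb{Z}^d$ with $\|\tilde{\pmb{w}}\|_\infty\le2^{4d^3}L^{d(d+2)}$ such that $\tilde{\pmb{w}}^\top\pmb{b}$ and $\pmb{w}^\top\pmb{b}$ have the same sign for all $\pmb{b}\in\mathbb{Z}^d$ with $\|\pmb{b}\|_1<L$.
\end{theorem}

Applying this result to all scenarios at once would not give a bound that is linear in their number. We apply it to each scenario separately, after the answer of the solver is known.

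\begin{lemma}\label{lem:transcript}
Fix a reduction method and a feasible set $\X\subseteq\{0,1\}^n$. To each run of load at most $K$, we can assign a \emph{transcript} of $O(Kn^4)$ bits with the following property. Suppose we are given an uncertainty set $\cU$, random bits $\omega$, and the transcript $\mu$ of any run with feasible set $\X$. Then we can decide in polynomial time, without any calls, whether the run on $(\cU,\omega)$ has transcript $\mu$, and if so compute its output.
\end{lemma}
\begin{proof}
The transcript has one entry per call. For an oracle call, the entry is the bit string and the answer. For a solver call with set $\cU'$ and answer $\pmb{x}$, let $v=F_{\cU'}(\pmb{x})$. The entry consists of $\pmb{x}$ and, for each $\pmb{c}\in\cU'$, the vector that Theorem~\ref{th:ft} returns for $\pmb{w}=(\pmb{c},-v)$ and $L=n+2$. Each such vector has $O(n^4)$ bits.

These vectors determine the sign of $\pmb{c}^\top\pmb{y}-v$ for all $\pmb{y}\in\{0,1\}^n$, and hence the sign of $F_{\cU'}(\pmb{y})-F_{\cU'}(\pmb{x})$. Whether $\pmb{x}$ is the correct answer therefore depends only on the entry and on $\X$. Similarly, the correct answer to an oracle call depends only on $\X$ and on the strings recorded so far.

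We now simulate the method on $(\cU,\omega)$. At each call, we take the answer from the next entry of $\mu$, recompute the entry, and reject if it differs from the one in $\mu$. We also reject if the number or the types of the calls do not match. As $\mu$ comes from an actual run, a matching entry implies that the answer is correct for the present call as well. By induction over the calls, the simulation accepts exactly if the run on $(\cU,\omega)$ has transcript $\mu$, and in this case it reproduces the run.
\end{proof}

\subsection{Proof of the Lower Bound}

For deterministic methods, we could now use the counting argument of \cite{FS11,DvM14}. To allow randomization, we follow the information-theoretic approach of Drucker \cite{Dru15}, see also \cite{Del16}. The compression theorems stated there concern a single message that determines the answer, so we give a complete proof for our setting. We need the set lower bound protocol of Goldwasser and Sipser. The form below follows by reducing its error and fixing its public coins, see \cite[Chapter~8]{AB09}.

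\begin{theorem}[\cite{GS86}]\label{th:gs}
There is a polynomial-size family of nondeterministic circuits that, given a Boolean circuit $C$ and a rational number $k>0$, accepts if $C$ has at least $k$ satisfying inputs and rejects if it has at most $k/2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:methods}]
Suppose that such a method exists. Let $m=\lceil(26a+110)/\epsilon\rceil$, let $s$ be large, and take $t$, $\eta$, $B$ and $W$ from Theorem~\ref{th:composition}. We call a constraint graph of order $s$ a \emph{yes-instance} if its value is $1$, and a \emph{no-instance} if its value is at most $\eta$. There are at most $2^{s^6}$ constraint graphs of order $s$. We construct a nondeterministic circuit of size polynomial in $s$ that accepts all no-instances and rejects all yes-instances. By Lemma~\ref{lem:lc} with $\gamma=40m^2$, this implies $\collapse$.

\medskip
\emph{Step 1: The experiment.} Given $G_1,\ldots,G_t$, we construct $\cU$ by Theorem~\ref{th:composition} and transfer it to the problem at hand by Lemma~\ref{lem:embed}. In each scenario, element $i$ receives the cost of item $\phi(i)$, or zero if $\phi(i)$ is undefined. The feasible set depends only on $s$, its dimension is $\bar n\le s^{26}$, and all costs belong to $\{0,\ldots,\bar n\}$. We run the method seven times independently. The experiment is \emph{expensive} if all seven outputs have robust cost at least $BW$.

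If all graphs are no-instances, the experiment is always expensive. If one of them is a yes-instance, then $\OPT\le W$. As $B>(1-\epsilon)\tau(N)$, the experiment is then expensive with probability at most $2^{-7}<1/100$.

Let $T$ be the concatenation of the seven transcripts. Its length is $O(N^{1-\epsilon}\bar n^{a+4})$, and
\[ (m+1)(1-\epsilon)+26(a+4)\le m-5. \]
Hence $H(T)\le s^{m-4}=t/s$ for large $s$, however the graphs are distributed.

\medskip
\emph{Step 2: Most no-instances hardly affect the transcript.} Let $A$ be a $t\times s$ array of no-instances. Choose independent uniform indices $\kappa_1,\ldots,\kappa_t\in[s]$ and perform the experiment with $G_j=A_{j,\kappa_j}$. Let $P_A$ be the distribution of $T$. Let $P_{A,j,G}$ be its distribution if the $j$th graph is replaced by a fixed graph $G$. We denote total variation distance by $\Delta$.

As the indices are independent, their mutual informations with $T$ satisfy $\sum_jI(\kappa_j;T)\le H(T)\le t/s$. The inequalities of Pinsker and Jensen give, for uniform $j\in[t]$ and $k\in[s]$,
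\begin{equation}\label{eq:pinsker}
\mathbb{E}_{j,k}\,\Delta(P_{A,j,A_{j,k}},P_A)\le\frac1{\sqrt{2s}}.
\end{equation}

Let $\mathcal{S}$ be any non-empty set of no-instances. Draw $j$, $k$, the entries of $A$, and one further graph $G$ independently and uniformly, where all graphs come from $\mathcal{S}$. Let $A'$ arise from $A$ by placing $G$ in position $(j,k)$. Then $(A',j,k)$ has the same distribution as $(A,j,k)$, and $P_{A,j,G}=P_{A',j,A'_{j,k}}$. Moreover, $\Delta(P_A,P_{A'})\le1/s$, because position $(j,k)$ is used with probability $1/s$. Applying \eqref{eq:pinsker} to $A'$, we obtain
\[ \mathbb{E}\,\Delta(P_{A,j,G},P_A)\le\frac1{\sqrt{2s}}+\frac1s\le\frac1{100}. \]
We can therefore fix $A$ and $j$ such that $\Delta(P_{A,j,G},P_A)\le1/50$ for at least half of all $G\in\mathcal{S}$. We call these graphs \emph{covered}.

\medskip
\emph{Step 3: Separating covered graphs from yes-instances.} For any graph $G$, consider the experiment that defines $P_{A,j,G}$. Let $Q_G(\mu)$ be the probability that it is expensive and has transcript $\mu$.
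\begin{itemize}
\item If $G$ is covered, then $Q_G=P_{A,j,G}$. The transcripts with $Q_G(\mu)<P_A(\mu)/2$ thus have total probability at most $2/50$ under $P_A$.
\item If $G$ is a yes-instance, then $\sum_\mu Q_G(\mu)\le1/100$. The transcripts with $Q_G(\mu)>P_A(\mu)/4$ thus have total probability at most $4/100$ under $P_A$.
\end{itemize}
Draw $s^7$ transcripts independently from $P_A$. For a fixed $G$ of either type, Hoeffding's inequality shows that half or more of them lie in its exceptional set with probability at most $\exp(-s^7/3)$. By a union bound over all graphs, we can fix a sample with the following two properties. For every covered $G$, more than half of the sampled transcripts satisfy $Q_G(\mu)\ge P_A(\mu)/2$. For every yes-instance $G$, more than half of them satisfy $Q_G(\mu)\le P_A(\mu)/4$.

We build $A$, $j$, the sample, and the numbers $P_A(\mu)$ for the sampled $\mu$ into a circuit. Let $\Omega$ be the set of choices of the indices $\kappa_1,\ldots,\kappa_t$ and of a fixed, polynomial number of random bits for the method. By Lemma~\ref{lem:transcript}, a circuit of polynomial size decides, given $G$ and a sampled $\mu$, whether an element of $\Omega$ leads to an expensive experiment with transcript $\mu$. It accepts exactly $|\Omega|Q_G(\mu)$ elements. For each sampled $\mu$, we apply Theorem~\ref{th:gs} to this circuit with threshold $|\Omega|P_A(\mu)/2$, and we accept $G$ if more than half of these tests accept. The resulting nondeterministic circuit has polynomial size, accepts every covered graph, and rejects every yes-instance.

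\medskip
\emph{Step 4: Covering all no-instances.} We start with the set $\mathcal{S}$ of all no-instances, apply Steps~2 and~3, remove the covered graphs from $\mathcal{S}$, and repeat. After at most $s^6+1$ rounds, $\mathcal{S}$ is empty. The disjunction of the circuits from all rounds is the circuit we set out to construct.
\end{proof}

\subsection{Consequences}

A natural goal for scenario approximation is a set whose size does not depend on the amount of data. No constant guarantee can be achieved efficiently in this way.

\begin{cor}\label{cor:kernel}
Fix $a,\gamma\ge1$ and any of the six problems in Theorem~\ref{th:main}. Unless $\collapse$, no polynomial-time algorithm computes a $\gamma\tau(n)$-approximate set with at most $n^a$ scenarios for every instance with $n\ge16$.
\end{cor}
\begin{proof}
Such an algorithm gives the following reduction method. If $n$ is below a sufficiently large constant, solve the problem by enumeration. If $N\le n^{4\gamma}$, pass $\cU$ to the solver. Otherwise, pass the computed set. In the last case, $\tau(N)\ge\tau(n^{4\gamma})\ge2\gamma\tau(n)$. The method has guarantee $\tau(N)/2$ and load at most $n^{\max\{a,4\gamma\}}$, so Theorem~\ref{th:methods} applies with $\epsilon=1/2$.
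\end{proof}

Oracle calls cover two further approaches. First, consider scenario generation, where a polynomial-time rule adds original scenarios to a working set or removes them, and the problem over the working set is solved exactly. For costs in $\{0,\ldots,n\}$, each addition, removal or solution step can be simulated with load $O(n^2)$, because the oracle remembers earlier calls. Unless $\collapse$, no such rule reaches the guarantee $(1-\epsilon)\tau(N)$ within $N^{1-\epsilon}n^{O(1)}$ steps on all instances.

Second, we may replace $\cU$ in polynomial time by a budgeted or ellipsoidal set, as suggested in \cite{FGK24}, or by any other model. If this model has $N^{1-\epsilon}n^{O(1)}$ bits, we can pass it to the oracle and read off its solution in $\X$ with $n$ further calls. The same lower bound on the guarantee applies.

\section{Conclusions}
\label{sec:conclusions}

For a given robust selection or spanning tree instance, one artificial scenario always suffices to obtain an optimal solution, so the limits of problem-driven scenario approximation are computational. We located these limits under the assumption that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. In polynomial time, the best worst-case guarantee is $(1+o(1))\ln N/\ln\ln N$, whether we are allowed one scenario or $N^{1-\epsilon}n^{O(1)}$ of them. The result is asymptotic, and the hard instances have many more scenarios than items. It does not conflict with the good performance observed on random data in \cite{FGK24}, but it shows that a better a priori guarantee for an efficient method must rely on properties of the instances.

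Several questions remain. For shortest path, assignment and minimum cut problems, we only proved the lower bound, and their thresholds may be higher. It would also be interesting to know whether the number of scenarios can be reduced by a factor between $\log N$ and $N^{o(1)}$ at a constant loss. Finally, one may ask whether the assumption can be weakened to $\mathrm{NP}\ne\mathrm{coNP}$ for deterministic methods, in the spirit of \cite{Ker26}.

\end{document}
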